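# Whole-horizon differential privacy in strongly monotone online aggregative games with time-varying constraints: the exact budget for sublinear regret

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much privacy must be spent to track the Nash equilibrium of a distributed online aggregative game whose constraint sets move. The games are strongly monotone, with bounded domains and bounded Lipschitz gradients. Every action must be feasible. A player's entire sequence of costs and constraint sets must be protected from an observer of all messages, with one budget $\rho$ of concentrated differential privacy. Let $\Gamma$ be a known bound on one plus each player's total variation, where sets are compared in the one-way Hausdorff distance, and gradients and aggregation maps in the uniform norm. Expansions of the sets contribute nothing to $\Gamma$. For $N$ players, an $m$-dimensional aggregate and a network of bounded mixing time, we prove that sublinear worst-case dynamic regret over $T$ rounds is achievable if and only if $\Gamma=o(T)$ and $\Gamma=o(N\rho/m)$. No assumption is made on the path length of the equilibria. For potential games in this class, the minimax regret is $\min\{T,\Gamma(1+mT/(N\rho))\}$ up to a polylogarithmic factor.

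## 1. Introduction

In an aggregative game, each cost depends on the player's own action and on an average of contributions from all players. Cournot markets and demand response in power grids are standard examples. Without a coordinator, the players must estimate the average by exchanging messages over a network [2].

In an online game the data change with time, and performance is measured by dynamic regret. Bounds are commonly stated in terms of the path length of the equilibria or its quadratic version [1,4]. The paper [1] lets every local constraint set move and keeps all actions feasible. It measures the motion by the one-way Hausdorff distance, which vanishes when a set expands and whose sum is Moreau's retraction [5]. Its regret bound involves both this variation and the path length, and is at least of order $T^{3/4}$.

The messages reveal information about the players. Differential privacy has been used against this leakage in static aggregative games [6–8] and in online ones [1,3]. The online algorithms calibrate their noise round by round, so a fixed level per round leads to a total budget that grows linearly in $T$. They do not protect the constraint sets. Since a firm's costs and capacities persist, the total budget is what matters to it, and this quantity is singled out in [1, Remark 14]. Two questions follow. How small can the total budget be? Can the constraint sets be hidden too, without ever being violated?

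The closest results outside game theory concern continual observation [9,10], especially locally private tracking of data that change only a few times [11–13]. There the data stream is given in advance. In a game it is generated by feedback: noise moves the estimates, and the estimates move every player. Moreover, the equilibrium path can be arbitrarily long even when the sets only expand.

We answer both questions for strongly monotone games with bounded domains and bounded Lipschitz gradients (Assumptions 1–3). The contributions are as follows.

(1) We give an always feasible algorithm that protects all of a player's data over the whole horizon. For a network with mixing time $\kappa$, its regret is $O(TH^{-\alpha}\log^5(2+H))$, where $H=\Gamma^{-1}\min\{N\rho/m,T/\kappa\}$. The exponent $\alpha>0$ depends only on the regularity constants, and $\alpha=1$ for potential games. The reason is that one-way variation controls the *quadratic* variation of each player's equilibrium action, and quadratic variation is what Gaussian noise has to hide.

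(2) We prove that every private algorithm has worst-case regret $\Omega(\min\{T,\Gamma(1+mT/(N\rho))\})$. When $2N\rho/m\le T$ and the action dimension is large enough, the privacy term persists even with public sets and time-invariant costs.

(3) For bounded $\kappa$, these bounds give an exact threshold for sublinear regret, and they match up to logarithms for potential games. For fixed $N$ and $m$ and $\Gamma=o(T)$, the total budget has to outgrow $\Gamma$ and nothing more.

Section 2 describes the model. Section 3 contains the algorithm and the proofs. Section 4 applies the results to a Nash–Cournot game, and Section 5 concludes.

**Notations.** Let $[T]=\{0,\dots,T\}$. The Euclidean norm is $|\cdot|$, the closed unit ball of $\mathbb R^m$ is $\mathbb B$, and $P_X$ is the projection onto $X$. For profiles $\mathbf x=\mathrm{col}(x_1,\dots,x_N)$ we use $\langle\mathbf x,\mathbf x'\rangle_N=\frac1N\sum_i\langle x_i,x_i'\rangle$ and its norm $\|\cdot\|$. Unless defined otherwise, a bar denotes an average over players. The letter $C$ denotes constants that depend only on the numbers $L,\mu$ of Assumption 2, and $c>0$ denotes absolute constants.

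## 2. Preliminaries and problem description

### 2.1. Online aggregative games

There are $N\ge2$ players. Player $i$ has a public compact convex domain $\Omega_i\subset\mathbb R^{n_i}$. For each $t\in[T]$ it has a nonempty closed convex constraint set $X_{i,t}\subseteq\Omega_i$, an aggregation map $\psi_{i,t}:\Omega_i\to\mathbb B$ and a cost $f_{i,t}:\Omega_i\times\mathbb B\to\mathbb R$. Both functions are continuously differentiable. The aggregate is $\tau_t(\mathbf x)=\frac1N\sum_i\psi_{i,t}(x_i)$, and player $i$ pays $f_{i,t}(x_i,\tau_t(\mathbf x))$. Put
$$g_{i,t}(x,z)=\nabla_1f_{i,t}(x,z)+\tfrac1N\nabla\psi_{i,t}(x)\nabla_2f_{i,t}(x,z),\qquad F_t(\mathbf x)=\mathrm{col}\big(g_{i,t}(x_i,\tau_t(\mathbf x))\big).$$
The game is a *potential game* if every pseudogradient $F_t$ is the gradient of a function on $\Omega=\prod_i\Omega_i$.

**Definition 1 (Nash equilibrium).** A profile $\mathbf x_t^*$ is a Nash equilibrium at time $t$ if every $x_{i,t}^*$ minimizes over $X_{i,t}$ the function
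$$\varphi_{i,t}(x)=f_{i,t}\big(x,\tau_t(x,\mathbf x^*_{-i,t})\big).$$

### 2.2. Differential privacy

The *type* of player $i$ is the whole sequence $(f_{i,t},\psi_{i,t},X_{i,t})_{t\in[T]}$. Two games are *adjacent* if they differ only in the type of one player. The players use independent private randomness. The *transcript* consists of all messages and any public randomness. The actions themselves are not published.

**Definition 2 (Concentrated privacy [14]).** An algorithm is *$\rho$-private* on a class of games if, for any two adjacent games in the class, the laws $P,P'$ of the transcript satisfy $D_\lambda(P\|P')\le\rho\lambda$ for all $\lambda>1$. Here $D_\lambda$ is the Rényi divergence.

**Remark 1.** Such an algorithm is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differentially private for every $\delta\in(0,1)$ [14]. The Gaussian noise of [1, Theorem 1] spends $\epsilon_t^2/(4\ln(1.25/\delta_t))$ of this budget in round $t$, and protects the costs only.

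### 2.3. Graph theory

In round $t$ the players communicate over a graph with a doubly stochastic weight matrix $[w_{ij}(t)]$.

**Assumption 1.** There is an integer $\kappa\ge1$ such that every entry of any product of $\ell\ge\kappa$ consecutive weight matrices is within $N^{-2}2^{-\ell/\kappa}$ of $1/N$.

Any geometric mixing bound, such as [1, Lemma 1], gives such a $\kappa$. For the complete graph with uniform weights, $\kappa=1$.

### 2.4. Problem description

At the start of round $t\ge1$, player $i$ knows its sets up to $X_{i,t}$, its functions up to time $t-1$, and the messages it received in earlier rounds. It plays $x_{i,t}\in X_{i,t}$ and sends a message to its neighbors. As in [1], its dynamic regret is
$$R_{i,T}=\sum_{t=1}^T\mathbb E\big[\varphi_{i,t}(x_{i,t})-\varphi_{i,t}(x^*_{i,t})\big].$$

**Assumption 2.** There are constants $L\ge1\ge\mu>0$ such that, for all $i$ and $t$:

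(1) $\operatorname{diam}\Omega_i\le L$, and $\psi_{i,t}$ is $L$-Lipschitz;

(2) $|g_{i,t}|\le L$ and $|g_{i,t}(x,z)-g_{i,t}(x',z')|\le L|x-x'|+L|z-z'|$;

(3) $\langle F_t(\mathbf x)-F_t(\mathbf x'),\mathbf x-\mathbf x'\rangle_N\ge\mu\|\mathbf x-\mathbf x'\|^2$ on $\Omega$.

The equilibrium is then the unique solution of the variational inequality for $F_t$ on $\prod_iX_{i,t}$. We write $L_1=L+L^2$.

**Definition 3 (Variation).** For $s,t\in[T]$, the one-way Hausdorff distance of the sets and the distance of the functions are
$$\gamma_i(s,t)=\max_{x\in X_{i,s}}\operatorname{dist}(x,X_{i,t}),\qquad v_i(s,t)=\sup|g_{i,t}-g_{i,s}|+\sup|\psi_{i,t}-\psi_{i,s}|.$$

Both satisfy the triangle inequality, and $\gamma_i\le L$, $v_i\le4L$.

**Assumption 3.** There is a known integer $\Gamma$ such that, for every $i$,
$$1+\sum_{t=0}^{T-1}\big[\gamma_i(t,t+1)+v_i(t,t+1)\big]\le\Gamma.$$

**Remark 2.** Fixed functions and expanding sets give $\Gamma=1$. This includes the simplices $\mathrm{conv}\{e_0,\dots,e_t\}$, whose two-way Hausdorff variation is at least $T$.

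## 3. Main results

Define
$$H=\frac1\Gamma\min\Big\{\frac{N\rho}m,\frac T\kappa\Big\},\qquad \alpha=\begin{cases}1&\text{for potential games},\\ \frac2\pi\arctan\frac{\mu}{2L_1}&\text{in general}.\end{cases}$$
Let $C_0=2C_*$, where $C_*\ge1$ is the constant of Lemma 4 below. Let $J\ge1$ be the largest integer with
$$384\,C_0J^32^J\le H.\tag{1}$$
If there is none, the players send nothing and play arbitrary feasible actions. Otherwise set
$$K=\Gamma2^J,\qquad\Lambda=J^2\Gamma2^{(1-\alpha)J},\qquad S=C_0J\Lambda,\qquad\sigma^2=2S/\rho,\qquad\beta=\mu/L_1^2.$$

Put $s_k=\lfloor(k-1)T/K\rfloor$. *Epoch* $k\in\{1,\dots,K\}$ consists of the rounds $s_k+1,\dots,s_{k+1}$. By (1), it has at least $\kappa J$ rounds.

The *parent* of $k$ is $k^-=0$ if $2^J$ divides $k$. Otherwise it is $k^-=k-2^j$, where $2^j$ is the largest power of two dividing $k$. The chain $k,k^-,(k^-)^-,\dots$ reaches $0$ in at most $J+1$ steps.

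**Algorithm 1 (Private dyadic tracking).** Player $i$ starts from a fixed $\xi_{i,1}\in\Omega_i$ and $u_{i,0}=r_{i,0}=0$. In epoch $k$ it proceeds as follows.

*Privacy protection.* Compute $u_{i,k}=\psi_{i,s_k}(\xi_{i,k})$ and $D_{i,k}=u_{i,k}-u_{i,k^-}$. Let $\chi_{i,k}=1$ if $\sum_{l\le k}|D_{i,l}|^2\le S$, and $\chi_{i,k}=0$ otherwise. With fresh noise $\omega_{i,k}\sim\mathcal N(0,\sigma^2I_m)$, set
$$r_{i,k}=r_{i,k^-}+\chi_{i,k}D_{i,k}+\omega_{i,k}.$$

*Consensus.* Set $y_i=r_{i,k}$. In each round $t$ of the epoch, send $y_i$ and replace it by $\sum_jw_{ij}(t)y_j$. At the end of the epoch, set $z_{i,k}=P_{\mathbb B}[y_i]$.

*Update.* Set $\xi_{i,k+1}=P_{X_{i,s_k}}[\xi_{i,k}-\beta g_{i,s_k}(\xi_{i,k},z_{i,k})]$.

*Actions.* In epoch 1, play any feasible action. In each round $t$ of epoch $k+1$, play
$$x_{i,t}=P_{X_{i,t}}\big[\xi_{i,k}-\beta g_{i,t-1}(\xi_{i,k},z_{i,k})\big].$$

**Remark 3.** Dyadic aggregation of noise is due to [9,10]. It was applied to changes of a user's data in [12,13] and to gradient differences in [15]. The switch $\chi_{i,k}$ is an individual privacy filter in the sense of [16]. What has to be proved here is that a threshold $S$ as small as ours is rarely reached, although all the noise feeds back into the increments $D_{i,k}$.

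### 3.1. Privacy analysis

**Theorem 1.** Algorithm 1 always plays feasible actions and is $\rho$-private. The privacy guarantee holds for any two types of a player, whether or not Assumption 3 holds, and however the other players choose their messages.

**Proof.** Feasibility follows from the projection.

Fix player $i$ and condition on the randomness of all other players. The transcript is then a function of the vectors $q_k=r_{i,k}-r_{i,k^-}$, and this function does not depend on the type of $i$. Given $q_1,\dots,q_{k-1}$, the vector $q_k$ is Gaussian with covariance $\sigma^2I_m$. Its mean $\chi_{i,k}D_{i,k}$ is determined by the type and by $q_1,\dots,q_{k-1}$.

Call this mean $a_k$ for one type and $b_k$ for the other. For every sequence $(q_k)$, the switch ensures $\sum_k|a_k|^2\le S$ and $\sum_k|b_k|^2\le S$. Hence $\sum_k|a_k-b_k|^2\le4S$. If $p_a$ is the density of $\mathcal N(a,\sigma^2I_m)$, then
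$$p_a^\lambda p_b^{1-\lambda}=\exp\Big(\frac{\lambda(\lambda-1)|a-b|^2}{2\sigma^2}\Big)\,p_{\lambda a+(1-\lambda)b}.$$
The product $\prod_kp_{\lambda a_k+(1-\lambda)b_k}(q_k)$ integrates to one. Therefore the Rényi divergence of the two laws of $(q_k)$ is at most $2\lambda S/\sigma^2=\rho\lambda$. Averaging over the other players' randomness and passing to the transcript preserve this bound. □

### 3.2. Regret analysis

Assumptions 1–3 are in force throughout this subsection. Put $d_i(s,t)=\sup_{\Omega_i}|\nabla\varphi_{i,s}-\nabla\varphi_{i,t}|$.

**Lemma 1.** The following hold for all $i,s,t$.

(a) $F_t$ is $L_1$-Lipschitz. The function $\varphi_{i,t}$ is $\mu$-strongly convex, and its gradient is $L_1$-Lipschitz and bounded by $L$.

(b) $\langle\nabla\varphi_{i,t}(x^*_{i,t}),x^*_{i,t}-x^*_{i,s}\rangle\le L\gamma_i(s,t)$.

(c) The $i$th blocks of $F_s(\mathbf x)$ and $F_t(\mathbf x)$ differ by at most $v_i(s,t)+L\bar v(s,t)$. Moreover,
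$$d_i(s,t)\le v_i(s,t)+L\bar v(s,t)+L^2\|\mathbf x_s^*-\mathbf x_t^*\|.$$

**Proof.** The vector $\nabla\varphi_{i,t}(x)$ is the $i$th block of $F_t(x,\mathbf x^*_{-i,t})$, and $|\tau_s(\mathbf x)-\tau_t(\mathbf x')|\le\bar v(s,t)+L\|\mathbf x-\mathbf x'\|$. With Assumption 2, these facts give (a) and (c).

For (b), let $x'=P_{X_{i,t}}[x^*_{i,s}]$. Optimality gives $\langle\nabla\varphi_{i,t}(x^*_{i,t}),x^*_{i,t}-x'\rangle\le0$, and $|x'-x^*_{i,s}|\le\gamma_i(s,t)$. □

The next lemma bounds the quadratic variation of the equilibrium profile. Sublinear bounds of this kind for nested linear subspaces appear in [17,18]. Our proof for games without a potential tests the equilibrium condition against a fractional derivative, in the spirit of the hidden coercivity of parabolic equations [19].

**Lemma 2.** If $n\ge\Gamma$ and $0\le t_0\le\dots\le t_n\le T$, then
$$\sum_{k=1}^n\|\mathbf x^*_{t_k}-\mathbf x^*_{t_{k-1}}\|^2\le C\,\Gamma\,(n/\Gamma)^{1-\alpha}.$$

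**Proof.** *Potential games.* Write $F_t$ as the gradient of $\Phi_t$ for $\langle\cdot,\cdot\rangle_N$, with all $\Phi_t$ vanishing at a common point of $\Omega$. Then $|\Phi_t|\le L^2$, and Lemma 1(c) gives $|\Phi_t-\Phi_s|\le L_1\bar v(s,t)$. By strong convexity and Lemma 1(b),
$$\tfrac\mu2\|\mathbf x_s^*-\mathbf x_t^*\|^2\le\Phi_t(\mathbf x_s^*)-\Phi_t(\mathbf x_t^*)+L\bar\gamma(s,t)\le\Phi_s(\mathbf x_s^*)-\Phi_t(\mathbf x_t^*)+L_1\bar v(s,t)+L\bar\gamma(s,t).$$
Summing along the sequence gives at most $2L^2+L_1\Gamma$.

*General games.* Here $\alpha<1/2$. Take indices modulo $p=n+1$, with sums over $k$ running over one period. Put $Y_k=\mathbf x^*_{t_k}$ and $G_k=F_{t_k}(Y_k)$. For $\ell\ge1$, let $\delta_{k,\ell}=(\bar\gamma+\bar v)(t_{k-\ell},t_k)\le5L$. The step that closes the cycle costs at most $5L$, so $\sum_k\delta_{k,1}\le6L\Gamma$. The triangle inequality then gives
$$\sum_k\delta_{k,\ell}\le6L\min\{\ell\Gamma,p\}.$$
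By Lemma 1,
$$\langle G_k,Y_k-Y_{k-\ell}\rangle_N\le L\delta_{k,\ell},\qquad G_k-G_{k-\ell}=F_{t_k}(Y_k)-F_{t_k}(Y_{k-\ell})+E_{k,\ell},\tag{2}$$
where $\|E_{k,\ell}\|^2\le C\delta_{k,\ell}$.

Expand $(1-z)^\alpha=1-\sum_{\ell\ge1}\theta_\ell z^\ell$. The coefficients $\theta_\ell=\frac\alpha\ell\prod_{j<\ell}(1-\frac\alpha j)$ are positive, sum to one, and satisfy $\theta_1=\alpha$ and $\theta_\ell\le\alpha\ell^{-1-\alpha}$. Splitting the sum at $\ell=p/\Gamma$ gives
$$U:=\sum_\ell\theta_\ell\min\{\ell\Gamma,p\}\le C\Gamma(p/\Gamma)^{1-\alpha}.$$
Define $[Y]^2=\frac12\sum_{\ell,k}\theta_\ell\|Y_k-Y_{k-\ell}\|^2$, and $[G]$ likewise. Put $[E]^2=\frac12\sum_{\ell,k}\theta_\ell\|E_{k,\ell}\|^2\le CU$. By (2), $[G]\le L_1[Y]+[E]$.

The operator $Y\mapsto\sum_\ell\theta_\ell(Y_k-Y_{k-\ell})$ has Fourier symbol $(1-e^{-\mathrm i\omega})^\alpha=A(\omega)+\mathrm iB(\omega)$, where $A(\omega)=\sum_\ell\theta_\ell(1-\cos\ell\omega)$. Since $\operatorname{Re}(1-e^{-\mathrm i\omega})\ge0$, we have
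$$|B|\le\tan(\pi\alpha/2)\,A=\frac\mu{2L_1}A.$$
Parseval's identity gives $[Y]^2=\sum_\omega A(\omega)\|\hat Y(\omega)\|^2$, and the same formula for $G$. Separate the symmetric part of the operator, with symbol $A$, and bound the rest by the Cauchy–Schwarz inequality:
$$\begin{aligned}\sum_{\ell,k}\theta_\ell\langle G_k,Y_k-Y_{k-\ell}\rangle_N&\ge\tfrac12\sum_{\ell,k}\theta_\ell\langle G_k-G_{k-\ell},Y_k-Y_{k-\ell}\rangle_N-\frac\mu{2L_1}[G][Y]\\&\ge\frac\mu2[Y]^2-2[E][Y].\end{aligned}$$
The second line uses (2) and strong monotonicity. The left side is at most $CU$ by (2), so $[Y]^2\le CU$. Finally, $\sum_k\|Y_k-Y_{k-1}\|^2\le2[Y]^2/\alpha$. □

Lemma 2 controls an average over players, but privacy needs a bound for each of them. We obtain it by comparing Riemann sums on dyadic grids, as in Young's integration theory [20]. Put
$$\Delta_i(s,t)=|x^*_{i,s}-x^*_{i,t}|+\|\mathbf x^*_s-\mathbf x^*_t\|+d_i(s,t)+v_i(s,t).$$

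**Lemma 3.** For every $i$, every $n\le K$ and all $0\le t_0\le\dots\le t_n\le T$,
$$\sum_{k=1}^n\Delta_i(t_{k-1},t_k)^2\le C\Lambda.$$

**Proof.** By repeating $t_n$, we may assume $n=K$. Along any nondecreasing sequence of times, the sums of $v_i^2$ and of $\bar v^2$ are at most $4L\Gamma$. By Lemmas 1(c) and 2, on each grid $t_0,t_{2^j},t_{2\cdot2^j},\dots,t_K$ with $0\le j\le J$, the last three terms of $\Delta_i$ have sums of squares at most $V:=C\Gamma2^{(1-\alpha)J}$. It remains to treat the first term.

Write $y_k=x^*_{i,t_k}$ and $\phi_k=\varphi_{i,t_k}$, and let $A(k,l)=\phi_l(y_k)-\phi_l(y_l)$. By Lemma 1,
$$\tfrac\mu2|y_k-y_l|^2-L\gamma_i(t_k,t_l)\le A(k,l)\le L^2.\tag{3}$$
For $k<l<r$,
$$A(k,l)+A(l,r)-A(k,r)=(\phi_l-\phi_r)(y_k)-(\phi_l-\phi_r)(y_l)\le d_i(t_l,t_r)\,|y_k-y_l|.\tag{4}$$
Let $a_j$ and $Q_j$ be the sums of $A(k,l)$ and of $|y_k-y_l|^2$ over consecutive points of the grid with spacing $2^j$. Let $Q=\max_jQ_j$.

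The coarsest grid has $\Gamma$ steps, so $a_J\le L^2\Gamma$. By (4) and the Cauchy–Schwarz inequality, $a_j\le a_{j+1}+\sqrt{VQ}$. By (3), $\frac\mu2Q_j\le a_j+L\Gamma$. Hence
$$\tfrac\mu2Q\le2L^2\Gamma+J\sqrt{VQ},$$
which gives $Q\le C(\Gamma+J^2V)\le C\Lambda$. □

We now turn to the algorithm. Define the errors
$$e_k=\|\boldsymbol\xi_k-\mathbf x^*_{s_k}\|,\qquad e_{i,k}=|\xi_{i,k}-x^*_{i,s_k}|,\qquad\zeta_k=\max_i|z_{i,k}-\tau_{s_k}(\boldsymbol\xi_k)|,$$
and put $Z_l=\sum_{k<l}\zeta_k^2$.

**Lemma 4.** There is $C_*\ge1$, depending only on $L$ and $\mu$, such that for any estimates $z_{i,k}\in\mathbb B$, every $i$ and every $l\le K$,
$$\sum_{k\le l}(e_k^2+e_{i,k}^2)\le C(\Lambda+Z_l),\qquad\sum_{k\le l}|D_{i,k}|^2\le C_*J(\Lambda+Z_l).$$

**Proof.** The maps $I-\beta F_t$ and $I-\beta\nabla\varphi_{i,t}$ are Lipschitz with constant $q=(1-\mu^2/L_1^2)^{1/2}<1$. After projection onto the constraint sets at time $t$, they fix $\mathbf x_t^*$ and $x^*_{i,t}$, respectively. Also, $|z_{i,k}-\tau_{s_k}(\xi_{i,k},\mathbf x^*_{-i,s_k})|\le\zeta_k+Le_k$, so
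$$|g_{i,s_k}(\xi_{i,k},z_{i,k})-\nabla\varphi_{i,s_k}(\xi_{i,k})|\le L(\zeta_k+Le_k).\tag{5}$$
It follows that
$$\begin{aligned}e_{k+1}&\le qe_k+\beta L\zeta_k+\Delta_i(s_k,s_{k+1}),\\ e_{i,k+1}&\le qe_{i,k}+\beta L(\zeta_k+Le_k)+\Delta_i(s_k,s_{k+1}).\end{aligned}$$
For nonnegative sequences, $a_{k+1}\le qa_k+b_k$ implies
$$(1-q)\Big(\sum_{k\le l}a_k^2\Big)^{1/2}\le a_1+\Big(\sum_{k<l}b_k^2\Big)^{1/2}.$$
Apply this to the two recursions in turn, using $e_1,e_{i,1}\le L$ and Lemma 3. This proves the first bound.

At most $\Gamma+J$ indices have $k^-=0$, and for these $|D_{i,k}|\le1$. For the other indices,
$$|D_{i,k}|\le L\big(e_{i,k}+e_{i,k^-}+\Delta_i(s_{k^-},s_k)\big).$$
For a fixed $j<J$, the intervals $[k^-,k]$ of length $2^j$ are disjoint. By the first bound and Lemma 3, they contribute at most $C(\Lambda+Z_l)$. Summing over $j$ proves the second bound. □

**Lemma 5.** With probability at least $1-2^{-J}$, all switches $\chi_{i,k}$ equal one and $\sum_{k\le K}\zeta_k^2\le\Lambda$.

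**Proof.** Let $\nu_{i,k}=\omega_{i,k}+\omega_{i,k^-}+\cdots$ be the sum of the noises along the chain of $k$. These vectors are independent across players. Each is a centered Gaussian vector with covariance at most $2J\sigma^2I_m$. Put $\eta=2^{-J}/N$ and
$$\hat\zeta_k=|\bar\nu_k|+\eta\Big(1+\frac1N\sum_i|\nu_{i,k}|\Big).$$
If all switches equal one up to epoch $k$, then $r_{i,k}=u_{i,k}+\nu_{i,k}$. The epoch has at least $\kappa J$ rounds and $\bar u_k=\tau_{s_k}(\boldsymbol\xi_k)\in\mathbb B$. Assumption 1 therefore gives $\zeta_k\le\hat\zeta_k$.

A vector $\nu\sim\mathcal N(0,s^2I_m)$ satisfies $\mathbb E|\nu|^{2J}=s^{2J}m(m+2)\cdots(m+2J-2)\le(2Jms^2)^J$. By Minkowski's inequality, $\eta^2\le1/N$ and (1),
$$\Big(\mathbb E\Big[\sum_k\hat\zeta_k^2\Big]^J\Big)^{1/J}\le\frac{24KJ^2m\sigma^2}N+3K\eta^2\le\frac{48C_0KJ^3m}{N\rho}\Lambda+\frac38\Gamma\le\frac\Lambda2.$$
By Markov's inequality, $\sum_k\hat\zeta_k^2\le\Lambda$ with probability at least $1-2^{-J}$.

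On this event we use induction on the epoch. If all switches equal one before epoch $l$, then $Z_l\le\Lambda$. Lemma 4 gives $\sum_{k\le l}|D_{i,k}|^2\le2C_*J\Lambda=S$, so all switches equal one in epoch $l$ as well. □

**Theorem 2.** Under Assumptions 1–3, Algorithm 1 satisfies, for every player,
$$R_{i,T}\le C\,T\,\frac{\log^5(2+H)}{H^\alpha}.$$
In particular, for potential games,
$$R_{i,T}\le C\,\Gamma\Big(\kappa+\frac{mT}{N\rho}\Big)\log^5(2+H).$$

**Proof.** Each round contributes at most $L^2$ to the regret. If (1) has no solution, then $H\le C$ and the claim follows. Otherwise, we work on the event of Lemma 5.

Let $t$ belong to epoch $k+1$. Abbreviate $\xi=\xi_{i,k}$, $\hat g=g_{i,t-1}(\xi,z_{i,k})$, $x=x_{i,t}$ and $x^*=x^*_{i,t}$. Put $a=|\xi-x^*|$ and $b=|\hat g-\nabla\varphi_{i,t}(\xi)|$. The contraction property gives $|x-x^*|\le a+\beta b$, and hence $|x-\xi|\le2a+\beta b$. The projection gives $\beta\langle\hat g,x-x^*\rangle\le\langle\xi-x,x-x^*\rangle$. By convexity,
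$$\varphi_{i,t}(x)-\varphi_{i,t}(x^*)\le\langle\nabla\varphi_{i,t}(x),x-x^*\rangle\le\big((\beta^{-1}+L_1)|x-\xi|+b\big)|x-x^*|\le C(a^2+b^2).$$
We have $a\le e_{i,k}+\Delta_i(s_k,t)$. By (5), $b\le v_i(s_k,t-1)+L(\zeta_k+Le_k)+d_i(s_k,t)$. So each round of epoch $k+1$ contributes at most
$$C\Big(e_k^2+e_{i,k}^2+\zeta_k^2+\max_{s_k\le s\le s_{k+2}}\Delta_i(s_k,s)^2\Big).$$
The intervals $[s_k,s_{k+2}]$ do not overlap when $k$ has a fixed parity. By Lemmas 3–5, these expressions sum over $k$ to at most $C\Lambda$.

Each epoch has at most $2T/K$ rounds. Adding the first epoch and the failure event gives
$$R_{i,T}\le\frac{2T}K(L^2+C\Lambda)+L^2T2^{-J}\le CTJ^22^{-\alpha J}.$$
Finally, $J\le\log_2H$, and the maximality of $J$ gives $2^{-J}\le CJ^3/H$. □

**Remark 4.** The paper [1] bounds the path length instead of the variation of the gradients, and the method covers that hypothesis too. In place of Assumption 3, suppose that
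$$1+\sum_t\big(|x^*_{i,t+1}-x^*_{i,t}|+\sup|\psi_{i,t+1}-\psi_{i,t}|\big)\le\Gamma\quad\text{for all }i.$$
Take $\alpha=1$, and delete from $\Delta_i$ the term $d_i$ and the gradient part of $v_i$. Lemma 3 is then immediate, and Lemmas 4 and 5 are unchanged. Playing $P_{X_{i,t}}[\xi_{i,k}]$ in epoch $k+1$ gives $\sum_t\mathbb E|x_{i,t}-x^*_{i,t}|^2\le CTJ^22^{-J}$. By the Cauchy–Schwarz inequality, $R_{i,T}\le CTH^{-1/2}\log^{5/2}(2+H)$. With a budget linear in $T$, as in [1], this is of order $\sqrt{\Gamma T}$ up to logarithms for a fixed network and fixed $m$.

### 3.3. Lower bound and the exact threshold

**Theorem 3.** Let $L\ge20$, and let the network be arbitrary.

(1) There are domains of dimension at most $m+1$ with the following property. For every algorithm that is $\rho$-private on the potential games satisfying Assumptions 2 and 3, there is such a game, with time-invariant functions, in which some player has
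$$R_{i,T}\ge c\min\Big\{T,\ \Gamma\Big(1+\frac{mT}{N\rho}\Big)\Big\}.$$

(2) Suppose that $2N\rho/m\le T$, and allow domains of dimension $m+\lceil2N\rho/m\rceil+1$. Then the lower bound $cT\min\{1,\Gamma m/(N\rho)\}$ holds even if the constraint sets form a fixed public sequence and only the time-invariant costs are private.

**Proof.** *Step 1: the sets.* In this proof, let
$$K=\min\{T,\lceil2N\rho/m\rceil\},\qquad M=\lceil K/\Gamma\rceil,\qquad a=(14M)^{-1/2}.$$
Then $a^2\ge\frac1{28}\min\{1,\Gamma/K\}$. Split the rounds into $K$ consecutive blocks, each with at least $T/(2K)$ rounds. Block $k$ has height $y_k=\big(1+((k-1)\bmod M)\big)/M$.

Let $B_a$ denote a centered Euclidean ball of radius $a$. For a unit vector $p$, define
$$Y_k(p)=\operatorname{conv}\Big(\big(B_a\times[0,y_k-1/M]\big)\cup\{(ap,y_k)\}\Big).$$
At time $0$ we use $B_a\times\{0\}$. These sets have two properties.

- Every sequence $Y_1(p_1),\dots,Y_K(p_K)$ has one-way variation at most $\Gamma-1$. The sets expand whenever the height increases. The height is reset at most $\Gamma-1$ times, and each reset costs at most $1$.
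- If $|q|\le7a$ and $q'\le-1$, then the linear function with coefficients $(q,q')$ is minimized over $Y_k(p)$ at the tip $(ap,y_k)$. Indeed, moving from the tip to the cylinder changes it by at least $-14a^2+1/M=0$.

*Step 2: the games.* Call $\lfloor N/2\rfloor$ of the players *holders* and the rest *followers*. The fraction of holders is $\vartheta\in[1/3,1/2]$. Every action has a component $u\in B_a\subset\mathbb R^m$. We take $\psi_{i,t}(x)=u$ and $f_{i,t}(x,z)=c_i(x)+\langle u,z\rangle$.

A follower has the action $u$, the constant set $B_a$ and $c_i=\frac52|u|^2$. The type of a holder is determined by unit vectors $b_1,\dots,b_K\in\mathbb R^m$.

For part (1), a holder has the action $(u,y)\in B_a\times[0,1]$, the set $Y_k(b_k)$ in block $k$, and
$$c_i=\tfrac52|u|^2+\tfrac12(y-2)^2.$$
For part (2), it has the action $(u,w,y)\in B_a\times B_a\times[0,1]$ with $w\in\mathbb R^K$. Its set in block $k$ is the public set $B_a\times Y_k(\mathrm e_k)$, where $\mathrm e_k$ is the $k$th basis vector, and
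$$c_i=\tfrac52(|u|^2+|w|^2)+\tfrac12(y-2)^2-\frac1a\sum_lw_l^2\langle b_l,u\rangle.$$
The second derivative of the cubic term in a direction $(u',w')$ has absolute value at most $4|u'||w'|+2|w'|^2\le4(|u'|^2+|w'|^2)$. Hence $I\preceq\nabla^2c_i\preceq9I$ in all cases. In part (2) we also have $|\nabla_uc_i|\le6a$ and $|\nabla_wc_i|\le7a$.

The pseudogradient is the gradient of $\sum_ic_i+\frac N2|\tau|^2+\frac1{2N}\sum_i|u_i|^2$. So these are potential games that satisfy Assumption 2 with $L=20$ and $\mu=1$, and they satisfy Assumption 3. This remains true if different holders have different vectors.

Suppose now that all holders have the same vectors. We claim that the equilibrium action of a follower in block $k$ is
$$u^*=-c_Na\,b_k,\qquad\text{where }c_N\ge1/108.\tag{6}$$
A follower's gradient vanishes when $u=-z/(5+1/N)$, where $z$ is the aggregate.

In part (1), place the holders at the tip. Solving for $z$ gives (6) with $c_N=\vartheta/(6-\vartheta+1/N)$. A holder's gradient has $u$-component $(5+1/N)ab_k+z$, of norm at most $7a$, and $y$-component at most $-1$. So the tip is optimal.

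In part (2), the tip is optimal in $(w,y)$ for every $u$. A holder's $u$-gradient then vanishes at $u=(ab_k-z)/(5+1/N)$. Solving gives $z=\vartheta ab_k/(6+1/N)$, and (6) holds with $c_N=\vartheta/((5+1/N)(6+1/N))$. All the $u$-components lie in $B_a$.

By strong convexity, a follower that plays $u$ incurs regret at least $\frac52|u-u^*|^2$.

*Step 3: the information in the transcript.* Give all holders the same vectors $b_k=B_k/\sqrt m$, where $B$ is uniform on $\{\pm1\}^{K\times m}$. Let $\Pi$ be the transcript and $P_B$ its law given $B$.

We use the standard product structure of local protocols (see, e.g., [21]). Given any initial part of the transcript, the players' private random seeds are independent, and the law of each seed depends only on its owner's type. So the conditional law of the next message depends only on the type of its sender.

Fix $B$ and $B'$. Let $P^{(i)}$ be the law of the transcript when holder $i$ alone is switched from $B$ to $B'$. Apply the chain rule for relative entropy and group its terms by sender. This gives
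$$\mathrm{KL}(P_B\|P_{B'})=\sum_{\text{holders }i}\mathrm{KL}(P_B\|P^{(i)})\le N\rho/2.$$
By convexity of relative entropy, $I(B;\Pi)\le N\rho/2$. The entries $B_e$ of $B$ are independent, so Pinsker's inequality yields
$$\tfrac12\sum_e\mathbb E\big(\mathbb E[B_e\mid\Pi]\big)^2\le\sum_eI(B_e;\Pi)\le N\rho/2.$$

*Step 4: the regret.* Suppose first that $K\ge2N\rho/m$, which is always the case in part (2). Step 3 gives
$$\sum_k\mathbb E\big|b_k-\mathbb E[b_k\mid\Pi]\big|^2\ge K-N\rho/m\ge K/2.$$
A follower's actions are independent of $B$ given $\Pi$. By (6), its regret averaged over $B$ is at least
$$\frac52\cdot\frac T{2K}\cdot c_N^2a^2\cdot\frac K2\ge ca^2T.$$

Otherwise $K=T$, and we are in part (1). A follower's action in round $t$ depends only on messages from earlier rounds, so it is independent of the centered unit vector $b_t$. Its averaged regret is at least $\frac52c_N^2a^2T$.

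In both cases, some $B$ gives regret at least $cT\min\{1,\Gamma/K\}$. Both claims follow from $1/K\ge1/T$ and $1/K\ge\frac14\min\{1,m/(N\rho)\}$. □

Let $R_T^*$ be the smallest worst-case value of $\max_iR_{i,T}$ that a $\rho$-private, always feasible algorithm can achieve under Assumptions 2 and 3, for the least favorable domains. Let $R_T^{\mathrm{pot}}$ be the same quantity for potential games. Theorems 1–3 give the following.

**Corollary 1.** Fix $L\ge20$ and $\mu\le1$, and let Assumption 1 hold with bounded $\kappa$. The parameters $\Gamma,\rho,N,m$ may depend on $T$. Then
$$\frac{R_T^*}T\to0\quad\Longleftrightarrow\quad\frac\Gamma T\to0\ \text{ and }\ \frac{m\Gamma}{N\rho}\to0.$$
Moreover, with $\mathcal R=\min\{T,\Gamma(1+mT/(N\rho))\}$,
$$c\,\mathcal R\le R_T^{\mathrm{pot}}\le C\kappa\,\mathcal R\log^5(2+H).$$

**Remark 5.** For a fixed network and fixed $m$, no bounded budget allows sublinear worst-case regret. If the functions are fixed and the sets only expand, then any budget that tends to infinity suffices, however slowly it grows.

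**Remark 6.** In the games of Theorem 3(1), take $\Gamma=1$, $K=T$ and vectors $b_k$ of alternating sign. The equilibrium path then has length of order $\sqrt T$, which is outside the range covered by [1, Remark 16]. Theorem 2 gives regret $O(\kappa\log^5T)$ for these games once $N\rho/m\ge T$.

## 4. A Nash–Cournot example

We illustrate the bounds analytically. Let $N$ firms produce $m$ goods, with $\Omega_i=\mathbb B$, $\psi_{i,t}(x)=x$ and
$$f_{i,t}(x,z)=\tfrac\mu2|x|^2-\langle p_{i,t}-z,x\rangle,\qquad|p_{i,t}|\le p_{\max}.$$
Here $p_{i,t}$ is the demand intercept net of the firm's linear cost, and $X_{i,t}$ is its production set. The pseudogradient is the gradient of
$$\sum_i\Big[\tfrac12\big(\mu+\tfrac1N\big)|x_i|^2-\langle p_{i,t},x_i\rangle\Big]+\tfrac N2|\tau_t(\mathbf x)|^2.$$
So this is a potential game, and Assumption 2 holds with $L=p_{\max}+3$.

Suppose that the vectors $p_{i,t}$ are constant in time. Suppose also that each firm adds capacity as often as it likes, but suffers at most $k$ outages, each of which may change its production set arbitrarily. Then we may take $\Gamma=1+2k$, and Theorem 2 gives
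$$\frac{R_{i,T}}T\le C(1+2k)\Big(\frac m{N\rho}+\frac\kappa T\Big)\log^5\Big(2+\frac{N\rho}m\Big).$$
One fixed budget protects a firm's costs and its whole history of investments and outages. The resulting loss per round grows neither with the horizon nor with the number of investments.

## 5. Conclusion

For strongly monotone aggregative games with bounded domains, bounded Lipschitz gradients and bounded mixing time, we found the exact condition under which whole-horizon privacy, strict feasibility and sublinear regret are compatible. The constraint sets enter this condition only through their one-way Hausdorff variation. For potential games, we also determined the minimax regret up to a polylogarithmic factor.

Three points remain open. The exponent $\alpha$ for games without a potential is not claimed to be optimal. The lower bound does not capture the logarithmic factor or the dependence on $\kappa$. It is also proved for concentrated privacy, which includes Gaussian mechanisms and pure differential privacy, and not for arbitrary $(\epsilon,\delta)$-private algorithms.
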